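\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\otr}{\overline{\operatorname{tr}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\pto}{\xrightarrow{\mathbb P}}
\newcommand{\Faux}{\mathcal F_{\mathrm{aux}}}

\title{A Short Proof of the High-Dimensional Risk Formula\\ for Ridge-Augmented Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge augmentation corrects the covariate imbalance left by balancing weights, at a cost in variance.
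Yang, Lei, Chen and Du recently found deterministic equivalents for the resulting prediction risk under proportional asymptotics, uniformly in the penalty.
Their proof uses an anisotropic local law and treats eight pure and twelve mixed components separately.
We give a short proof that assumes no result from random matrix theory.
The risk is determined by one quadratic form and its derivative in the penalty, and we evaluate this form by inserting the control observations one at a time, using the Sherman--Morrison formula and a variance bound.
The argument proves the full theorem and needs only bounded fourth moments in place of sub-Gaussian tails.
We also shorten the proof of the companion theorem on risk estimation and tuning.
\end{abstract}

\section{Introduction}

Estimating a treatment effect on the treated requires predicting the mean outcome of a target population from a source sample of controls.
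A common estimator reweights the controls and then corrects the remaining imbalance by ridge regression \citep{benmichael,brunssmith}.
When the number of covariates is comparable to the sample sizes, its accuracy depends on the source spectrum, the shift between the two populations, the concentration of the weights, and the noise in both sample means.
\citet{yang} quantify all of these effects.
Their main theorem (Theorem~3, in their Section~3.2) gives uniform deterministic equivalents for the squared bias, the variance and the total risk under design-independent base weights.

Two features separate this problem from the usual analysis of ridge regression.
\emph{First}, the resolvent is evaluated along the imbalance vector, which is built from the same source observations as the resolvent.
\emph{Second}, the source design is centred, and the centring can contribute at leading order.
\citet{yang} address both by splitting the bias vector and the centred weight vector into four components each.
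They compute eight squared norms and show that twelve inner products vanish.
These steps rely on the anisotropic local law of \citet{fan}, the first- and second-order ridge equivalents of \citet{du}, a bound on the largest sample eigenvalue, and analytic continuation of the Marchenko--Pastur fixed point.

We keep the imbalance vector whole and let it grow together with the resolvent, one observation at a time.
The dependence between the two is then handled by an exact one-step identity.

\subsection{Contribution}

The paper has three parts.
\begin{enumerate}[(a)]
\item \textbf{One source estimate with an elementary proof.}
Proposition~\ref{prop:source} evaluates the resolvent along an imbalance vector.
Its proof takes about a page and uses only real penalties.
It needs no bound on sample eigenvalues, no separate concentration step, and no stability analysis of an approximate fixed-point equation.

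\item \textbf{The full risk theorem under weaker conditions.}
Theorem~\ref{thm:risk} follows from Proposition~\ref{prop:source} by one rank-one update and one differentiation.
Its conclusion is that of \citet[Theorem~3]{yang}, for every extrapolation exponent $\eta\in[0,1]$.
Sub-Gaussianity, moments above the fourth, identical distribution of the source entries, and lower bounds on the covariance spectra are not needed.

\item \textbf{Risk estimation and tuning.}
The companion result for adaptive base weights \citep[Theorem~7]{yang} is logically separate and easier.
Theorem~\ref{thm:tuning} recovers it from second moments of the target law, without a net argument.
\end{enumerate}

\subsection{Related work}

The model, the risk decomposition, the limiting formulas and the risk estimator are all due to \citet{yang}, whose proofs are the only earlier ones we know.
They also use the Sherman--Morrison formula to pass between centred and uncentred resolvents.

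Approximations of the type in Proposition~\ref{prop:source} are well established, and our contribution is the derivation.
\citet{hachem} treat bilinear forms of the resolvent under eighth moments, bounding in turn the fluctuation, the bias, and the error in the fixed-point system.
Anisotropic local laws \citep{knowles,fan} control all blocks of the linearised resolvent, down to much finer spectral scales than are needed here.
\citet{stark} obtain uniform equivalents for the uncentred resolvent and its derivatives under fourth moments, which corresponds to the case $b=0$ of Proposition~\ref{prop:source}.
None of these results is used below.

Closest to our argument is the interpolation of \citet{cheng}, from whom we take the idea of adding observations one at a time while removing a multiple of the population covariance.
They define that multiple recursively, so that trace functionals of the resolvent are approximate martingales.
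Related cancellations drive the method of characteristics \citep{vonsoosten} and the resampling interpolation of \citet{ma}.
We use a fixed linear schedule, and we move the test vector along with the matrix.
The latter is what removes the mixed terms.

The remaining devices are standard.
Identity~\eqref{eq:rls} is the recursive least-squares update of a minimised ridge criterion; see, for example, \citet{zhdanov}.
Squared resolvents are obtained by differentiation, as in \citet{dobriban}, and Lemma~\ref{lem:uniform} is a form of Landau's interpolation inequality.
The U-statistic in the proof of Theorem~\ref{thm:tuning} is familiar from high-dimensional mean testing \citep{bai,chen}.

\section{Setup and Ridge-Augmented Weights}

Let $X_0\in\RR^{n_0\times p}$ and $y_0\in\RR^{n_0}$ hold the control covariates and outcomes.
Let $X_1$ hold the treated covariates $x_{11},\ldots,x_{1n_1}$, with sample mean $\bar x_1$, population mean $\nu_1$, and sampling error $\epsilon_1=\bar x_1-\nu_1$.
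For $\lambda>0$, put
\[
u=n_0^{-1/2}\one_{n_0},\qquad
C_0=I-uu^\top,\qquad
S_0^c=n_0^{-1}X_0^\top C_0X_0,\qquad
M_\lambda^c=(S_0^c+\lambda I)^{-1}.
\]
Given base weights $\gamma\in\RR^{n_0}$ that sum to one, the imbalance and the augmented weights are
\[
\Delta=\bar x_1-X_0^\top\gamma,\qquad
\gamma_\lambda=\gamma+n_0^{-1}C_0X_0M_\lambda^c\Delta .
\]
The counterfactual mean is estimated by $\gamma_\lambda^\top y_0$.
The base weights are measurable with respect to $\mathcal G_n=\sigma(X_0,X_1,\Faux)$, where $\Faux$ represents auxiliary information.
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\otr=p^{-1}\tr$.

\section{Prediction Risk}

We first record the finite-sample risk, then state its deterministic equivalent, and finally state the estimate on which the proof rests.

\subsection{Finite-sample risk}

\begin{assumption}[Random-effects outcomes]\label{asm:model}
The outcomes satisfy $y_0=\alpha_0\one_{n_0}+X_0\beta+\epsilon_0$ with $\alpha_0$ deterministic.
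The vector $\beta$ is independent of $\mathcal G_n$, with mean zero and covariance $r^2I/p$.
Given $(\mathcal G_n,\beta)$, the noise $\epsilon_0$ has mean zero and covariance $\sigma_0^2I$.
Here $r^2$ and $\sigma_0^2$ are positive constants.
\end{assumption}

Since $\gamma_\lambda$ sums to one, the error in predicting $\alpha_0+\nu_1^\top\beta$ is $(X_0^\top\gamma_\lambda-\nu_1)^\top\beta+\gamma_\lambda^\top\epsilon_0$.
The identity $S_0^cM_\lambda^c=I-\lambda M_\lambda^c$ gives $X_0^\top\gamma_\lambda-\nu_1=\epsilon_1-\lambda M_\lambda^c\Delta$.
The mean squared error given $\mathcal G_n$ is therefore $R_n=B_n+V_n$, where
\begin{equation}\label{eq:exact}
B_n(\lambda)=\frac{r^2}{p}\|\epsilon_1-\lambda M_\lambda^c\Delta\|^2,
\qquad
V_n(\lambda)=\sigma_0^2\|\gamma_\lambda\|^2 .
\end{equation}

\subsection{Deterministic equivalents}

Limits are taken as $p,n_0,n_1\to\infty$.
The aspect ratios $\phi_t=p/n_t$ and the quantities defined below vary along the sequence and need not converge.

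\begin{assumption}[Covariate design]\label{asm:design}
There are positive constants $c_\phi,C_\phi,K,C_\Sigma$ with the following properties.
\begin{enumerate}[(a)]
\item (Aspect ratios) $c_\phi\le\phi_t\le C_\phi$ for $t=0,1$.
\item (Coordinates) $X_0=\one_{n_0}\nu_0^\top+Z_0\Sigma_0^{1/2}$ and $x_{1i}=\nu_1+\Sigma_1^{1/2}z_{1i}$, with $\nu_t$ and $\Sigma_t$ deterministic.
All entries of $Z_0,z_{11},\ldots,z_{1n_1}$ are independent, with mean zero, variance one, and fourth moment at most $K$.
\item (Spectra) $0\preceq\Sigma_t\preceq C_\Sigma I$ for $t=0,1$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Design-independent weights]\label{asm:weights}
The base weights are $\Faux$-measurable, and $\Faux$ is independent of $(X_0,X_1)$.
For some $\eta\in[0,1]$, with $\nu_\Delta=\nu_1-\nu_0$, the sequence $\rho^2=n_0^\eta\|\nu_\Delta\|^2/p$ is bounded and the sequence $\varrho^2=n_0^\eta\|C_0\gamma\|^2$ is almost surely bounded.
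\end{assumption}

These conditions are implied by Assumptions~2--4 of \citet{yang}; their sub-Gaussian Assumption~5 is omitted.

Let $(s_j,\psi_j)_{j\le p}$ be an orthonormal eigensystem of $\Sigma_0$, and let $G_\nu=\|\nu_\Delta\|^{-2}\sum_j(\psi_j^\top\nu_\Delta)^2\delta_{s_j}$.
If $\nu_\Delta=0$, the terms containing $G_\nu$ are zero.
Define $v=v(\lambda)>0$ and $A=A(\lambda)$ by
\begin{equation}\label{eq:fixed}
\frac1v=\lambda+\phi_0\otr(\Sigma_0A),\qquad A=(I+v\Sigma_0)^{-1}.
\end{equation}
For a symmetric matrix $H$, put
\begin{align*}
\widetilde v_v&=\{v^{-2}-\phi_0\otr(\Sigma_0^2A^2)\}^{-1},&
\widetilde v_b(H)&=\phi_0\widetilde v_v\,\otr(H\Sigma_0A^2),\\
K_1(H)&=\otr(HA),&
K_2(H)&=\otr[A\{\widetilde v_b(H)\Sigma_0+H\}A],
\end{align*}
and abbreviate $\widetilde v_b=\widetilde v_b(I)$.

\begin{theorem}[Uniform deterministic equivalents for the risk]\label{thm:risk}
Let $\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$, and let Assumptions~\ref{asm:model}--\ref{asm:weights} hold.
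Define
\begin{align*}
\mathsf B_{\eta,n}(\lambda)
={}&\frac{\lambda^2r^2\varrho^2}{\phi_0}(v-\lambda\widetilde v_v)
+r^2\rho^2\int\frac{\widetilde v_bs+1}{(vs+1)^2}\,\mathrm dG_\nu(s)\\
&+\one_{\{\eta=1\}}\,r^2\left[\frac{\phi_1}{\phi_0}
\{\otr(\Sigma_1)-2K_1(\Sigma_1)+K_2(\Sigma_1)\}+K_2(\Sigma_0)\right],\\
\mathsf V_{\eta,n}(\lambda)
={}&\sigma_0^2\varrho^2\lambda^2\widetilde v_v
+\frac{\sigma_0^2\phi_0\rho^2}{\lambda}\int\frac{(v-\widetilde v_b)s}{(vs+1)^2}\,\mathrm dG_\nu(s)\\
&+\one_{\{\eta=1\}}\,\sigma_0^2\left[1+\frac{\phi_1}{\lambda}\{K_1(\Sigma_1)-K_2(\Sigma_1)\}
+\frac{\phi_0}{\lambda}\{K_1(\Sigma_0)-K_2(\Sigma_0)\}\right],
\end{align*}
and $\mathsf R_{\eta,n}=\mathsf B_{\eta,n}+\mathsf V_{\eta,n}$.
Then
\[
\sup_{\lambda\in\Lambda}\Bigl\{
|n_0^\eta B_n-\mathsf B_{\eta,n}|+|n_0^\eta V_n-\mathsf V_{\eta,n}|+|n_0^\eta R_n-\mathsf R_{\eta,n}|
\Bigr\}\pto0,
\]
both conditionally on almost every realisation of $\Faux$ and under the joint law.
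\end{theorem}

\subsection{The source quadratic form}

Let $\Xi=n_0^{-1/2}Z_0\Sigma_0^{1/2}$.
For $a\in\RR^p$ and $b\in\RR^{n_0}$, define
\[
D(a,b)=a-\Xi^\top b .
\]
The imbalance has this form, since $\Delta=D(\nu_\Delta+\epsilon_1,\,n_0^{1/2}\gamma)$.

\begin{proposition}[Resolvent along an imbalance vector]\label{prop:source}
Under Assumption~\ref{asm:design}, there is a constant $C$, depending only on $\lambda_-,C_\phi,K,C_\Sigma$, such that for all $\lambda\in\Lambda$ and all deterministic $a,b$,
\[
\EE\left|D(a,b)^\top(\Xi^\top\Xi+\lambda I)^{-1}D(a,b)
-\frac{a^\top Aa}{\lambda}-(1-\lambda v)\|b\|^2\right|
\le\frac{C(\|a\|^2+\|b\|^2)}{\sqrt{n_0}} .
\]
\end{proposition}

The proof starts from the deterministic matrix $\lambda A^{-1}=\lambda I+\lambda v\Sigma_0$.
Each step exchanges a fraction $1/n_0$ of the term $\lambda v\Sigma_0$ for the outer product of one row of $\Xi$, and adds that row's contribution to $D(a,b)$.
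Equation~\eqref{eq:fixed} is exactly the condition under which the $k$th step raises the quadratic form by $(1-\lambda v)b_k^2$ on average, to leading order.

\section{Risk Estimation and Tuning}

The base weights may now depend on the covariates.
In this section, $n_1$, $\bar x_1$ and the unbiased sample covariance $\widehat\Sigma_1$ refer to a held-out target sample.

\begin{assumption}[Held-out evaluation and weight rates]\label{asm:adaptive}
The ratio $p/n_0$ lies in $[c_\phi,C_\phi]$, and the following hold.
\begin{enumerate}[(a)]
\item (Separation) There is a sigma-field $\mathcal H_n\subseteq\mathcal G_n$ that determines $X_0$, $\gamma$ and $n_1$.
Given $\mathcal H_n$, the held-out observations are i.i.d.\ with mean $\nu_1$ and covariance $\Sigma_1\preceq C_\Sigma I$.
The ratio $p/n_1$ converges in probability to a positive constant.
\item (Rates) For some $\eta\in[0,1]$, both $n_0^\eta\|\nu_1-X_0^\top\gamma\|^2/p$ and $n_0^\eta\|C_0\gamma\|^2$ are $\Op(1)$.
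\end{enumerate}
\end{assumption}

Given estimates $\widehat r^2$ and $\widehat\sigma_0^2$, the criterion of \citet{yang} is
\[
\widehat R_n(\lambda)=\frac{\widehat r^2}{p}
\left[\|\lambda M_\lambda^c\Delta\|^2+\frac1{n_1}\tr\{(I-2\lambda M_\lambda^c)\widehat\Sigma_1\}\right]_+
+\widehat\sigma_0^2\|\gamma_\lambda\|^2 .
\]

\begin{theorem}[Consistent risk estimation and tuning]\label{thm:tuning}
Let Assumptions~\ref{asm:model} and~\ref{asm:adaptive} hold, with $\widehat r^2\pto r^2$ and $\widehat\sigma_0^2\pto\sigma_0^2$.
Let $\Lambda\subseteq[\lambda_-,\lambda_+]\subset(0,\infty)$ be a fixed nonempty compact set, and let $\widehat\lambda$ be the smallest minimiser of $\widehat R_n$ on $\Lambda$.
Then:
\begin{enumerate}[(a)]
\item $n_0^\eta\sup_\Lambda|\widehat R_n-R_n|\pto0$;
\item $n_0^\eta\{R_n(\widehat\lambda)-\inf_\Lambda R_n\}\pto0$;
\item if $\sup_\Lambda|n_0^\eta R_n-R_\star|\pto0$ for a deterministic continuous $R_\star$, the distance from $\widehat\lambda$ to the set of minimisers of $R_\star$ tends to zero in probability.
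\end{enumerate}
\end{theorem}

\section{Discussion}

The proof explains the shape of the formulas in Theorem~\ref{thm:risk}.
In \eqref{eq:compact}, the mean shift and the two empirical means enter through a single matrix, the scaled second moment of $\bar x_1-\bar x_0$, where $\bar x_0$ is the control mean.
One further trace appears because the estimator aims at $\bar x_1$ but is scored against $\nu_1$.
The extrapolation regimes need no separate treatment, since after scaling $\eta$ enters only through the factor $n_0^{\eta-1}$.

As in \citet{yang}, the penalty stays away from zero, and Theorem~\ref{thm:risk} requires design-independent weights.
Our argument uses both restrictions: its constants grow as $\lambda_-\downarrow0$, and each weight must be fixed before the corresponding observation is revealed.

\clearpage
\appendix
\begin{center}\textbf{\Large Appendices}\end{center}

\textbf{Organisation.}
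Appendix~\ref{app:main} derives Theorem~\ref{thm:risk} from Proposition~\ref{prop:source} and proves Theorem~\ref{thm:tuning}.
Appendix~\ref{app:source} proves Proposition~\ref{prop:source} and can be read first.

\textbf{Notation.}
We write $n=n_0$ and $\Sigma=\Sigma_0$.
A prime denotes differentiation in $\lambda$.
The constant $C$ does not depend on $n$ or on $\lambda\in[\lambda_-,\lambda_+]$ and may change between lines, and $O(\cdot)$ denotes a deterministic bound with such a constant.
If $z$ has independent coordinates with mean zero, variance one and fourth moments at most $K$, and $H$ is deterministic and symmetric, then expanding the square gives
\begin{equation}\label{eq:var}
\Var(z^\top Hz)=\sum_jH_{jj}^2(\EE z_j^4-1)+2\sum_{j\ne l}H_{jl}^2\le(K+1)\tr(H^2).
\tag{V}
\end{equation}

\section{Proofs of the Theorems}\label{app:main}

\subsection{Supporting lemmas}

Here Assumption~\ref{asm:design} holds and $\Lambda=[\lambda_-,\lambda_+]$.
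Enlarging $\Lambda$ if necessary, we take $\lambda_-<\lambda_+$.

\begin{lemma}[Derivatives of the fixed point]\label{lem:fixed}
Equation~\eqref{eq:fixed} has a unique positive solution.
The functions $v$ and $A$ and their first two derivatives are bounded by $C$ on $\Lambda$.
Moreover, $v'=-\widetilde v_v$, and the matrix $L=A-\lambda A'$ satisfies
\[
L=(I+\widetilde v_b\Sigma)A^2,\qquad
A'=\frac{A-L}{\lambda}=\frac{v-\widetilde v_b}{\lambda}\,\Sigma A^2,\qquad
K_2(H)=\otr(HL).
\]
\end{lemma}

\begin{proof}
Multiplied by $v$, \eqref{eq:fixed} reads $1=\lambda v+\phi_0\otr(I-A)$.
As a function of $v\ge0$, the right side increases from $0$ to $\infty$ with positive derivative.
Hence the solution exists, is unique and smooth in $\lambda$, and is at most $1/\lambda$.
Since $A'=-v'\Sigma A^2$, differentiating the two forms of the equation gives
\[
v'=-\widetilde v_v,\qquad v'=-\frac{v}{\lambda+\phi_0\otr(\Sigma A^2)} .
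\]
The second formula bounds $v'$ and $A'$, and its derivative bounds $v''$ and $A''$.
Together the two formulas give $v-\lambda\widetilde v_v=\widetilde v_b$.
Thus $L=(I+v\Sigma-\lambda\widetilde v_v\Sigma)A^2=(I+\widetilde v_b\Sigma)A^2$, and the formula for $A'$ follows.
Finally, $\widetilde v_b(H)\otr(\Sigma A^2)=\widetilde v_b\,\otr(H\Sigma A^2)$ by definition, which gives $K_2(H)=\otr(HL)$.
\end{proof}

\begin{lemma}[Centring]\label{lem:centre}
Let $(a,b,\tilde a,\tilde b)$ be independent of $Z_0$, with norms $\Op(1)$.
For each fixed $\lambda\in\Lambda$,
\[
D(a,b)^\top M_\lambda^cD(\tilde a,\tilde b)
=\frac{a^\top A\tilde a}{\lambda}+(1-\lambda v)\,b^\top C_0\tilde b
+\frac{\tr(\Sigma A)}{n\lambda}(u^\top b)(u^\top\tilde b)+\op(1).
\]
\end{lemma}

\begin{proof}
Put $M=(\Xi^\top\Xi+\lambda I)^{-1}$ and $\kappa=\lambda v$.
By \eqref{eq:fixed}, $1/\kappa=1+\tr(\Sigma A)/(n\lambda)\in[1,C]$.
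Conditioning on the four vectors and polarising Proposition~\ref{prop:source} gives
\begin{equation}\label{eq:polar}
D(a,b)^\top MD(\tilde a,\tilde b)=\lambda^{-1}a^\top A\tilde a+(1-\kappa)b^\top\tilde b+\op(1).
\end{equation}
With $e=D(0,u)$ we have $S_0^c=\Xi^\top\Xi-ee^\top$, so
\[
M_\lambda^c=M+\frac{Mee^\top M}{1-e^\top Me}.
\]
By \eqref{eq:polar}, the denominator is $\kappa+\op(1)$, and $D(a,b)^\top Me=(1-\kappa)u^\top b+\op(1)$, and likewise for $(\tilde a,\tilde b)$.
Now write $b^\top\tilde b=b^\top C_0\tilde b+(u^\top b)(u^\top\tilde b)$.
The total coefficient of $(u^\top b)(u^\top\tilde b)$ is $(1-\kappa)+(1-\kappa)^2/\kappa=1/\kappa-1$, as claimed.
\end{proof}

\begin{lemma}[Uniformity and differentiation]\label{lem:uniform}
Let $h_n$ be random $C^2$ functions on $\Lambda$ with $h_n(\lambda)\pto0$ for each $\lambda$ and $\sup_\Lambda|h_n''|=\Op(1)$.
Then $\sup_\Lambda(|h_n|+|h_n'|)\pto0$.
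\end{lemma}

\begin{proof}
Divide $\Lambda$ into equal cells of length $\delta$, and let $m_n=\op(1)$ be the largest value of $|h_n|$ at their endpoints.
By the mean value theorem, each cell contains a point where $|h_n'|\le2m_n/\delta$.
Hence $\sup|h_n'|\le2m_n/\delta+\delta\sup|h_n''|$.
Letting $n\to\infty$ and then $\delta\to0$ gives $\sup|h_n'|\pto0$.
Integrating from $\lambda_-$ gives $\sup|h_n|\pto0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{proof}
Fix a realisation of $\Faux$ along which $\varrho^2$ is bounded.
Then $\gamma$ is deterministic and, by independence, the law of $(X_0,X_1)$ is unchanged.

\textbf{Step 1: Exact reduction.}
Put $c=n^{(\eta-1)/2}\le1$ and
\[
m=c\nu_\Delta,\qquad \varepsilon=c\epsilon_1,\qquad
g=n^{\eta/2}C_0\gamma,\qquad b=n^{\eta/2}\gamma=g+cu,\qquad
D=c\Delta=D(m+\varepsilon,b).
\]
Then $\|m\|^2=\phi_0\rho^2$, $\|g\|^2=\varrho^2$, $u^\top g=0$, and $n^{\eta/2}\gamma_\lambda=b+C_0\Xi M_\lambda^cD$.
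Define
\[
F_0=D^\top M_\lambda^cD,\qquad
F_1=\varepsilon^\top M_\lambda^cD,\qquad
F_2=(\Xi^\top g)^\top M_\lambda^cD .
\]
Since $(M_\lambda^c)^2=-(M_\lambda^c)'$ and $M_\lambda^cS_0^cM_\lambda^c=(\lambda M_\lambda^c)'$, expanding the squares in \eqref{eq:exact} gives
\begin{equation}\label{eq:reduction}
n^\eta B_n=\frac{r^2}{\phi_0}\bigl\{\|\varepsilon\|^2-2\lambda F_1-\lambda^2F_0'\bigr\},
\qquad
n^\eta V_n=\sigma_0^2\bigl\{c^2+\varrho^2+2F_2+(\lambda F_0)'\bigr\}.
\end{equation}

\textbf{Step 2: The three forms.}
Define the positive semidefinite matrices
\[
\Omega_1=\frac{c^2\Sigma_1}{n_1},\qquad
\Omega=mm^\top+\Omega_1+\frac{c^2\Sigma}{n},
\]
whose traces are bounded.
We have $\varepsilon=\Omega_1^{1/2}z$, where $z=n_1^{-1/2}\sum_iz_{1i}$ has independent standardised coordinates with fourth moments at most $K+3$.
For $H\in\{I,A\}$, \eqref{eq:var} gives $\Var(\varepsilon^\top H\varepsilon)\le Cp/n_1^2$, and also $\EE(m^\top H\varepsilon)^2\le C/n_1$.
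Hence
\[
\varepsilon^\top H\varepsilon=\tr(H\Omega_1)+\op(1),\qquad m^\top H\varepsilon=\op(1).
\]
The vector $\varepsilon$ is independent of $Z_0$, and $\varepsilon=D(\varepsilon,0)$ and $\Xi^\top g=D(0,-g)$.
Lemma~\ref{lem:centre} therefore gives, for each fixed $\lambda$,
\begin{equation}\label{eq:forms}
\begin{aligned}
F_0&=\lambda^{-1}\tr(A\Omega)+(1-\lambda v)\varrho^2+\op(1),\\
F_1&=\lambda^{-1}\tr(A\Omega_1)+\op(1),\\
F_2&=-(1-\lambda v)\varrho^2+\op(1).
\end{aligned}
\end{equation}
For deterministic $w$ we have $\EE\|\Xi^\top w\|^2=\|w\|^2\tr(\Sigma)/n$, so $D$, $\varepsilon$ and $\Xi^\top g$ all have norm $\Op(1)$.
As $\|(M_\lambda^c)''\|\le2\lambda_-^{-3}$, it follows that $\sup_\Lambda|F_j''|=\Op(1)$.
The deterministic terms in \eqref{eq:forms} have bounded second derivatives by Lemma~\ref{lem:fixed}.
By Lemma~\ref{lem:uniform}, the three remainders and their first derivatives are $\op(1)$ uniformly on $\Lambda$.

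\textbf{Step 3: Substitution.}
Insert \eqref{eq:forms} and its derivative into \eqref{eq:reduction}, using $v'=-\widetilde v_v$ and $-\lambda^2(A/\lambda)'=L$.
Uniformly on $\Lambda$,
\begin{equation}\label{eq:compact}
\begin{aligned}
n^\eta B_n&=\frac{r^2}{\phi_0}\Bigl[\lambda^2\varrho^2(v-\lambda\widetilde v_v)+\tr(L\Omega)+\tr\{(I-2A)\Omega_1\}\Bigr]+\op(1),\\
n^\eta V_n&=\sigma_0^2\Bigl[\lambda^2\varrho^2\widetilde v_v+\tr(A'\Omega)+c^2\Bigr]+\op(1).
\end{aligned}
\end{equation}
In the second line, the coefficient of $\varrho^2$ arises as $1-2(1-\lambda v)+(\lambda-\lambda^2v)'=\lambda^2\widetilde v_v$.
We have $\tr\{(I-2A)\Omega_1\}=c^2\phi_1\{\otr(\Sigma_1)-2K_1(\Sigma_1)\}$ and, for any matrix function $H=h(\Sigma)$,
\[
\tr(H\Omega)=\phi_0\rho^2\int h\,\mathrm dG_\nu
+c^2\{\phi_1\otr(\Sigma_1H)+\phi_0\otr(\Sigma_0H)\}.
\]
Take $H=L$ and $H=A'$, and apply Lemma~\ref{lem:fixed}.
The leading terms in \eqref{eq:compact} become exactly $\mathsf B_{\eta,n}$ and $\mathsf V_{\eta,n}$, with $c^2$ in place of $\one_{\{\eta=1\}}$.
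The coefficients of $c^2$ are uniformly bounded, and $c^2=n^{\eta-1}\to\one_{\{\eta=1\}}$.
This proves the conditional statement for $B_n$ and $V_n$, and hence for $R_n$.
Dominated convergence, applied to the conditional probabilities, gives the statement under the joint law.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tuning}}

\begin{proof}
Put $Q=\lambda M_\lambda^c$ and $d=\nu_1-X_0^\top\gamma$, which are $\mathcal H_n$-measurable.
Then $\Delta=d+\epsilon_1$, $0\preceq Q\preceq I$ and $\|Q'\|\le1/\lambda_-$.
Let $\zeta_i=x_{1i}-\nu_1$ and
\[
U=\epsilon_1\epsilon_1^\top-\frac{\widehat\Sigma_1}{n_1}
=\frac1{n_1(n_1-1)}\sum_{i\ne j}\zeta_i\zeta_j^\top .
\]
The expression inside $[\,\cdot\,]_+$ in $\widehat R_n$ equals $\|\epsilon_1-Q\Delta\|^2+h(\lambda)$, where
\[
h(\lambda)=2d^\top Q\epsilon_1-\tr\{(I-2Q)U\}.
\]
For symmetric $\mathcal H_n$-measurable $H$, the variables $\zeta_i^\top H\zeta_j$, $i<j$, are conditionally centred and uncorrelated.
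Hence
\[
\EE[\{\tr(HU)\}^2\mid\mathcal H_n]=\frac{2\tr\{(H\Sigma_1)^2\}}{n_1(n_1-1)},
\qquad
\EE[(d^\top H\epsilon_1)^2\mid\mathcal H_n]=\frac{d^\top H\Sigma_1Hd}{n_1}.
\]
Apply these to $h$ and $h'$ in the bound $\sup|h|\le|h(\lambda_-)|+\int_{\lambda_-}^{\lambda_+}|h'|$.
Since $\|d\|^2=\Op(n^{1-\eta})$,
\[
\frac{n^\eta}{p}\,\EE\bigl[\sup|h|\bigm|\mathcal H_n\bigr]
\le\frac{Cn^\eta}{p}\left(\frac{\|d\|}{\sqrt{n_1}}+\frac{\sqrt p}{n_1}\right)=\Op(n^{-1/2}).
\]
Next, $\|\epsilon_1\|^2=\Op(1)$, and so $\|\Delta\|^2=\Op(n^{1-\eta})$.
The relations
\[
\|\epsilon_1-Q\Delta\|\le\|\epsilon_1\|+\|\Delta\|,\qquad
\|\gamma_\lambda-\gamma\|^2=\frac{\Delta^\top Q'\Delta}{n},\qquad
\|\gamma\|^2=\|C_0\gamma\|^2+\frac1n
\]
then give $n^\eta\sup_\Lambda R_n=\Op(1)$.
Because the positive part is $1$-Lipschitz,
\[
|\widehat R_n-R_n|\le\frac{|\widehat r^2|\,|h|}{p}
+\left(\left|\frac{\widehat r^2}{r^2}-1\right|+\left|\frac{\widehat\sigma_0^2}{\sigma_0^2}-1\right|\right)R_n ,
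\]
which proves (a).
Part (b) follows from $R_n(\widehat\lambda)-\inf_\Lambda R_n\le2\sup_\Lambda|\widehat R_n-R_n|$.
Under the hypothesis of (c), part (b) gives $R_\star(\widehat\lambda)\pto\min_\Lambda R_\star$.
By compactness and continuity, $R_\star$ is bounded away from its minimum outside any neighbourhood of its minimisers, which proves (c).
\end{proof}

\section{The Source Quadratic Form}\label{app:source}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
By homogeneity, assume $\|a\|^2+\|b\|^2\le1$.
Let $\xi_1^\top,\ldots,\xi_n^\top$ be the rows of $\Xi$; they are independent and centred, with covariance $\Sigma/n$.
Write $\EE_k$ and $\Var_k$ for moments conditional on $\xi_1,\ldots,\xi_k$.
Put $\kappa=\lambda v$ and $T=\kappa\Sigma/n$, and for $0\le k\le n$ define
\begin{align*}
M_k&=\Bigl\{\lambda I+\sum_{i\le k}\xi_i\xi_i^\top+(n-k)T\Bigr\}^{-1},&
\tau_k&=\frac{\tr(\Sigma M_k)}{n},\\
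D_k&=a-\sum_{i\le k}b_i\xi_i,&
f_k&=D_k^\top M_kD_k-(1-\kappa)\sum_{i\le k}b_i^2 .
\end{align*}
Then $M_0=A/\lambda$, and \eqref{eq:fixed} says that $\kappa=1/(1+\tau_0)$.
The claim is that $\EE|f_n-f_0|\le Cn^{-1/2}$.

\textbf{Step 1: One observation.}
Fix $k\ge1$ and set
\[
N=(M_{k-1}^{-1}-T)^{-1},\qquad \theta=ND_{k-1},\qquad
q_k=\xi_k^\top N\xi_k,\qquad \ell_k=\xi_k^\top\theta,\qquad t_k=b_k+\ell_k .
\]
Both $N$ and $\theta$ depend only on $\xi_1,\ldots,\xi_{k-1}$.
Since $N^{-1}\succeq\lambda I+\sum_{i<k}\xi_i\xi_i^\top$, we have $\|N\|\le1/\lambda$, and the matrix $N^{1/2}[\xi_1,\ldots,\xi_{k-1}]$ has norm at most one.
Hence, for every realisation,
\[
\|\theta\|\le\lambda^{-1}\|a\|+\lambda^{-1/2}\|b\|\le C .
\]
The resolvent identity $N-M_{k-1}=NTN-NTM_{k-1}TN$, with $\|T\|\le C/n$ and $\|M_{k-1}\|\le1/\lambda$, gives
\begin{equation}\label{eq:remove}
D_{k-1}^\top ND_{k-1}=D_{k-1}^\top M_{k-1}D_{k-1}+\theta^\top T\theta+O(n^{-2}),
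\qquad
\EE_{k-1}q_k=\tau_{k-1}+O(n^{-1}).
\end{equation}
The Sherman--Morrison formula $M_k=N-N\xi_k\xi_k^\top N/(1+q_k)$, with $D_k=D_{k-1}-b_k\xi_k$, gives
\begin{equation}\label{eq:rls}
D_k^\top M_kD_k-D_{k-1}^\top ND_{k-1}
=-2b_k\ell_k+b_k^2q_k-\frac{(\ell_k-b_kq_k)^2}{1+q_k}
=b_k^2-\frac{t_k^2}{1+q_k}.
\end{equation}
Since $\kappa b_k^2+\theta^\top T\theta=\kappa\,\EE_{k-1}t_k^2$, equations \eqref{eq:remove} and \eqref{eq:rls} combine to
\begin{equation}\label{eq:increment}
f_k-f_{k-1}=\frac{\EE_{k-1}t_k^2}{1+\tau_0}-\frac{t_k^2}{1+q_k}+O(n^{-2}).
\end{equation}

\textbf{Step 2: Summation.}
Put $\omega_k=b_k^2+1/n$, so that $\sum_k\omega_k\le2$, and put $\delta_k=\EE|\tau_k-\tau_0|$.
We have $\EE_{k-1}\ell_k^2\le C/n$.
Applying \eqref{eq:var} to the quadratic forms $\ell_k^2$ and $q_k$ in the $k$th row of $Z_0$ gives $\EE_{k-1}\ell_k^4\le C/n^2$ and $\Var_{k-1}q_k\le Cp/n^2\le C/n$.
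Consequently,
\[
\Var_{k-1}(t_k^2)\le\frac{C\omega_k}{n},\qquad
\EE_{k-1}t_k^4\le C\omega_k^2,\qquad
\{\EE_{k-1}(q_k-\tau_0)^2\}^{1/2}\le\frac{C}{\sqrt n}+|\tau_{k-1}-\tau_0| .
\]
Because $q_k,\tau_0\ge0$, the increment \eqref{eq:increment} differs from $\kappa(\EE_{k-1}t_k^2-t_k^2)$ by at most $t_k^2|q_k-\tau_0|+Cn^{-2}$.
The terms $\kappa(\EE_{k-1}t_k^2-t_k^2)$ are martingale differences, and their variances sum to at most $C/n$.
The conditional Cauchy--Schwarz inequality gives $\EE(t_k^2|q_k-\tau_0|)\le C\omega_k(n^{-1/2}+\delta_{k-1})$.
Summing, we obtain
\begin{equation}\label{eq:master}
\EE|f_k-f_0|\le\frac{C}{\sqrt n}+C\sum_{i=1}^k\omega_i\delta_{i-1},\qquad 0\le k\le n,
\end{equation}
with $C$ independent of $(a,b)$.

\textbf{Step 3: Closing the estimate.}
The matrices $M_k$, and hence the numbers $\delta_k$, do not depend on $(a,b)$.
For $(a,b)=(\psi_j,0)$ we have $f_k=\psi_j^\top M_k\psi_j$ and $\omega_i=1/n$.
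Multiply \eqref{eq:master} for this choice by $s_j/n$ and sum over $j$.
Since $\tau_k=\sum_j(s_j/n)\psi_j^\top M_k\psi_j$ and $\sum_js_j/n\le C$, this gives
\[
\delta_k\le\frac{C}{\sqrt n}+\frac Cn\sum_{i<k}\delta_i .
\]
By induction, $\delta_k\le Cn^{-1/2}(1+C/n)^k\le Ce^Cn^{-1/2}$ for all $k\le n$.
Substituting this into \eqref{eq:master}, with the original $(a,b)$ and $k=n$, completes the proof.
\end{proof}

\end{document}
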